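# A SHORT PROOF OF POWELL'S CONVERGENCE THEOREM FOR THE CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

Powell proved in 1977 that the Polak–Ribière algorithm, with exact line searches and no restarts, generates arbitrarily small gradients if the objective function is continuously differentiable, the initial level set is bounded and the step-lengths tend to zero. His proof bounds the angle between the search direction and the steepest descent direction, and then appeals to a convergence theorem of Zoutendijk. We prove the same theorem without either of these stages. The Cauchy–Schwarz inequality shows that, if the theorem failed, then a ratio that is never less than one would tend to zero. A refinement shows that, for any differentiable function and exact line searches, the product of the gradient norms before termination is at most the product of the norms of the changes in gradient.

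## 1. The Polak–Ribière algorithm

Let $F$ be a differentiable function from $\mathbb R^n$ to $\mathbb R$, let $g(x)=\nabla F(x)$, and let all norms be Euclidean. For a sequence of points $x_1,x_2,\ldots$ we write

$$g_k=g(x_k),\qquad y_k=g_{k+1}-g_k. \tag{1.1}$$

The algorithm of Polak and Ribière [6] and Polyak [7] starts from a given $x_1$ with the direction $d_1=-g_1$. Its $k$th iteration finds a value $\lambda_k$ that minimizes $F(x_k+\lambda d_k)$, moves to $x_{k+1}=x_k+\lambda_kd_k$, and forms the next direction

$$d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=g_{k+1}^{\mathrm T}y_k/\|g_k\|^2. \tag{1.2}$$

A zero gradient ends the calculation at a stationary point, so, as usual, statements about limits refer to the case when every $g_k$ is non-zero. The only properties of the line search that we use are

$$F(x_{k+1})\le F(x_k),\qquad d_k^{\mathrm T}g_{k+1}=0. \tag{1.3}$$

Polak and Ribière [6] establish convergence for smooth strongly convex functions by bounding the ratio $\|d_k\|/\|g_k\|$, and Das Gupta, Freund, Sun and Taylor [1] sharpen this bound. Without convexity, Powell [9] gives examples where the conditions (1.3) hold but the gradients stay away from zero. However, Theorem 1 of his earlier paper [8] shows that this cannot happen if $g$ is continuous, the initial level set is bounded and the step-lengths tend to zero. That theorem is our subject. Later developments are surveyed by Hager and Zhang [3].

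The proof in [8] works with the angle $\theta_k$ between $d_k$ and $-g_k$. It derives the inequality

$$\tan\theta_{k+1}\le\sec\theta_k\,\|y_k\|/\|g_k\|, \tag{1.4}$$

replaces $\sec\theta_k$ by $1+\tan\theta_k$, and sums a geometric series to show that $\theta_k$ stays away from $\frac12\pi$ if the gradients stay away from zero. The contradiction is then supplied by a theorem of Zoutendijk [10], which rests on an estimate of the reduction in $F$ that each line search achieves. When $g$ is Lipschitz continuous, the result also follows from the analysis of Gilbert and Nocedal [2]. They too bound the growth of $\|d_k\|$ first and apply Zoutendijk's condition afterwards.

Section 2 gives a complete proof that needs no upper bound on $\theta_k$ or $\|d_k\|$ and no estimate of the reduction in $F$. In Section 3 we sharpen its main inequality and obtain a bound that holds after finitely many iterations. The proof of Powell's theorem does not depend on Section 3.

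## 2. The length of $d_k$

The choice of $d_1$ and expressions (1.2) and (1.3) give $d_k^{\mathrm T}g_k=-\|g_k\|^2$ for every $k$. Hence, by the Cauchy–Schwarz inequality, the ratio

$$r_k=\|d_k\|/\|g_k\| \tag{2.1}$$

is at least one. Because $d_k^{\mathrm T}g_{k+1}=0$, we also have $d_k^{\mathrm T}y_k=\|g_k\|^2$. Therefore equation (1.2), multiplied by $\|g_k\|^2$, reads

$$\|g_k\|^2\,d_{k+1}=(g_{k+1}^{\mathrm T}y_k)\,d_k-(d_k^{\mathrm T}y_k)\,g_{k+1}. \tag{2.2}$$

Each term on the right has length at most $\|g_{k+1}\|\,\|y_k\|\,\|d_k\|$. Dividing by $\|g_k\|^2\|g_{k+1}\|$, we obtain

$$r_{k+1}\le 2\,r_k\,\|y_k\|/\|g_k\|. \tag{2.3}$$

**Theorem 1** (Powell [8]). *Let $g$ be continuous and let the set $\{x:F(x)\le F(x_1)\}$ be bounded. If the Polak–Ribière algorithm, with exact line searches and no restarts, generates points such that $\|x_{k+1}-x_k\|\to0$, then*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{2.4}$$

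**Proof.** The points $x_k$ lie in the level set, which is compact, and $g$ is uniformly continuous there, so $y_k\to0$. If (2.4) were false, then (2.3) would give $r_{k+1}\le\frac12r_k$ for all large $k$. This is impossible because $r_k\ge1$. ∎

The idea of exploiting the smallness of $\|y_k\|/\|g_k\|$ is Powell's, and $r_k$ is his $\sec\theta_k$. The equation $d_k^{\mathrm T}y_k=\|g_k\|^2$ is the well-known reason why formula (1.2) agrees with that of Hestenes and Stiefel [4] when line searches are exact. Thus (2.2) is their formula with the denominator cleared, and a matrix form of it is used by Perry [5].

What we have not found in earlier work is the deduction of the theorem from (2.2) by way of (2.3). If norms are taken directly in (1.2), the result is $r_{k+1}\le1+r_k\|y_k\|/\|g_k\|$. Owing to the constant term, this recurrence can show only that $r_k$ is bounded, and a second argument is needed to reach a contradiction. In (2.2) the term in $g_{k+1}$ carries the small factor $y_k$ as well. So there is no constant term, and the recurrence is itself the contradiction.

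The hypotheses of Theorem 1 serve only to provide $y_k\to0$. Therefore, if $g$ is uniformly continuous on the level set, that set need not be bounded, and $F$ need not be bounded below.

## 3. A sharper bound

The factor 2 in (2.3) can be removed. By (1.3) the vectors $u=d_k/\|d_k\|$ and $v=g_{k+1}/\|g_{k+1}\|$ are orthonormal. When equation (2.2) is divided by $\|d_k\|\,\|g_{k+1}\|$, its right-hand side becomes $(v^{\mathrm T}y_k)u-(u^{\mathrm T}y_k)v$. Taking norms and using Bessel's inequality, we find

$$\|g_k\|\,\frac{r_{k+1}}{r_k}=\left\{(u^{\mathrm T}y_k)^2+(v^{\mathrm T}y_k)^2\right\}^{1/2}\le\|y_k\|. \tag{3.1}$$

In other words, Powell's inequality (1.4) remains true when the tangent on its left-hand side is increased to a secant. This form has the advantage that it telescopes.

**Theorem 2.** *Let $F$ be differentiable, and let the Polak–Ribière algorithm, with exact line searches and no restarts, generate non-zero gradients $g_1,\ldots,g_{k+1}$. Then*

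$$\prod_{j=1}^k\|g_j\|\;\le\;\frac1{r_{k+1}}\prod_{j=1}^k\|y_j\|\;\le\;\prod_{j=1}^k\|y_j\|, \tag{3.2}$$

*and the first inequality is an equality when $n=2$.*

**Proof.** Multiply the inequalities (3.1) of the first $k$ iterations, and use $r_1=1$ and $r_{k+1}\ge1$. When $n=2$ the vectors $u$ and $v$ form an orthonormal basis, so (3.1) holds with equality on every iteration. ∎

Since the least of $k$ positive numbers does not exceed their geometric mean, we have the following quantitative form of Theorem 1:

$$\min_{1\le j\le k}\|g_j\|\le\Big(\prod_{j=1}^k\|g_{j+1}-g_j\|\Big)^{1/k}. \tag{3.3}$$

For example, if $g$ has Lipschitz constant $L$ on the level set, then one of the first $k$ gradients has norm at most $L$ times the geometric mean of the first $k$ step-lengths.

The bound (3.3) also shows that in Theorem 1 it is enough for the step-lengths to tend to zero along a set of iterations of positive upper density. Indeed, let this density exceed $\delta>0$, let $M\ge1$ be an upper bound on all the numbers $\|y_j\|$, which exists by compactness, and let $0<\epsilon<1$. By uniform continuity there is a $k$ such that $\|y_j\|\le\epsilon$ for at least $\delta k$ of the indices $j\le k$. The right-hand side of (3.3) is then at most $M\epsilon^{\delta}$. Since $\epsilon$ is arbitrary and no $g_j$ is zero, the limit (2.4) follows.
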